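# SECOND-ORDER STATIONARITY IN MESH ADAPTIVE DIRECT SEARCH: TWO COUNTEREXAMPLES AND A SHORT PROOF UNDER CORRECTED HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abramson and Audet asserted that a limit of mesh adaptive direct search (MADS) satisfies a second-order necessary condition when its refining directions are dense in the hypertangent cone. We show that this theorem and its companion on strict local minimizers are false as stated. One counterexample is a linearly constrained quadratic problem with symmetric polling. The other is an unconstrained quadratic problem with nonsymmetric polling. We then derive the necessary condition from a single Taylor inequality, under the original hypotheses together with any one of three additions: the limit is interior and polling is symmetric; the iterates stall at a point with zero gradient; or rejected feasible points approach each critical feasible ray to second order.

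**Key words.** mesh adaptive direct search, derivative-free optimization, second-order optimality conditions, generalized Hessian, counterexample

## 1. Introduction

We study the limit points of mesh adaptive direct search (MADS) on the problem

$$\min_{x\in\Omega} f(x), \tag{1.1}$$

where $\Omega\subseteq\mathbb R^n$ and $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. Constraints are enforced by a barrier, so infeasible trial points are discarded.

Audet and Dennis [6] introduced MADS and obtained first-order stationarity from the density of its refining directions. The main theorem of Abramson and Audet [2, Theorem 4.8] asserts that the same density yields a second-order necessary condition for $C^{1,1}$ objectives on regular sets. Their Theorem 4.9 deduces strict local minimality under further assumptions. Our numbering follows the preprint of [2], which we have not compared with the journal text.

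Our aim was a simpler proof of that main theorem at full strength. **No such proof exists, because the theorem is false as stated.** We give two counterexamples, each of which refutes both theorems. We know of no earlier record of the error. We also give a short proof of the asserted necessary condition under additional hypotheses (Theorem 4.4 and Corollary 4.5), and the examples show that none of these additions can simply be deleted.

The positive results have clear antecedents. Abramson [1] used opposite poll directions to obtain curvature information for pattern search. Gratton, Royer, and Vicente [8] developed this idea for smooth unconstrained problems with sufficient decrease. We claim no novelty for the idea. Our argument shortens its use by keeping only the downhill one of two opposite steps, instead of adding two expansions and passing to a limit. The inequality we need also follows from the Taylor formula of Hiriart-Urruty, Strodiot, and Nguyen [9], but we prove it directly. Our condition on rejected points is a quantitative variant of the covering property of Audet, Bouchet, and Bourdin [5]. No result of [2] is used.

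Section 2 describes the algorithm, and Section 3 collects the first-order facts. Section 4 states the two claims, locates the errors, and proves the corrected results. Section 5 contains the counterexamples, and Section 6 concludes.

**Notation.** Norms are Euclidean unless marked otherwise, $B_\varepsilon(x)$ is an open ball, and $e_i$ is a coordinate vector. A function is $C^{1,1}$ near $x$ if it has a Lipschitz gradient on a neighborhood of $x$ in $\mathbb R^n$.

## 2. Mesh Adaptive Direct Search

We use the algorithm exactly as specified in [2, Section 2]. Fix a matrix $D=GZ$ whose columns positively span $\mathbb R^n$, with $G$ nonsingular and $Z$ integer. Iteration $k$ has an incumbent $x_k\in\Omega$, a mesh size $\Delta_k^m>0$, and a poll size $\Delta_k^p\ge\Delta_k^m$. Along any subsequence, one of these sizes tends to zero if and only if the other does. The mesh consists of the points $x+\Delta_k^mDz$, where $x$ has already been evaluated and $z$ is a nonnegative integer vector.

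An optional SEARCH tries finitely many mesh points. The POLL tries the points $x_k+\Delta_k^m d$ for $d$ in a positive spanning set $D_k$, subject to three rules:

- each $d\in D_k$ is nonzero and is a nonnegative integer combination of the columns of $D$;
- $\Delta_k^m\|d\|\le\Delta_k^p\max\{\|d'\|:d'\in D\}$;
- limits of the normalized sets $D_k$ are positive spanning sets.

We call the polling *symmetric* if $D_k=-D_k$ for all $k$. OrthoMADS [3] and the $2n$-direction form of LTMADS [6] are symmetric, but the general definition does not require this.

If a feasible trial point with a smaller objective value is found, one such point becomes $x_{k+1}$, and the mesh size is kept or increased. Otherwise the iteration *fails*, $x_{k+1}=x_k$, and the mesh size is decreased. Mesh sizes change by bounded integer powers of a fixed rational $\tau>1$. As in [2], we assume that $f(x_0)$ is finite and that the iterates are bounded.

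The positive results use two properties of this scheme: $f(x_k)$ is nonincreasing, and no feasible poll point of a failed iteration has a value below $f(x_k)$.

## 3. Existing First-Order Results

A *refining subsequence* is a sequence $\{x_k\}_{k\in K}$ of incumbents at failed iterations along which $\Delta_k^p\to0$. Throughout, $\hat x\in\Omega$ denotes the limit of such a subsequence.

**Definition 3.1.** A unit vector $v$ is a *refining direction* for $\hat x$ if, along an infinite subset of $K$, there are $d_k\in D_k$ with $x_k+\Delta_k^md_k\in\Omega$ and $d_k/\|d_k\|\to v$. It is *two-sided* if the $d_k$ can be chosen so that also $-d_k\in D_k$ and $x_k-\Delta_k^md_k\in\Omega$.

A set of unit vectors is *dense in a cone* if its closure contains every unit vector of that cone. Both sets in Definition 3.1 are closed, by a diagonal argument.

We need three cones at $x\in\Omega$.

- The *hypertangent cone* $T^H_\Omega(x)$ consists of those $v$ for which some $\varepsilon>0$ gives $y+tw\in\Omega$ whenever $y\in\Omega\cap B_\varepsilon(x)$, $w\in B_\varepsilon(v)$, and $0<t<\varepsilon$.
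- The *feasible cone* $T^F_\Omega(x)$ consists of those $v$ with $x+tv\in\Omega$ for all small $t>0$.
- The *contingent cone* $T^{Co}_\Omega(x)$ consists of the limits of $\lambda_j(y_j-x)$, where $\lambda_j>0$, $y_j\in\Omega$, and $y_j\to x$.

The set $\Omega$ is *regular* at $x$ if its contingent and Clarke tangent cones there agree. We use two standard facts [7, Section 2.4], [11]. A set that is convex near $x$ is regular at $x$. If $\Omega$ is regular at $x$ and $T^H_\Omega(x)\ne\emptyset$, then

$$T^F_\Omega(x)\subseteq T^{Co}_\Omega(x)=\operatorname{cl}T^H_\Omega(x). \tag{3.1}$$

The following is the smooth case of the first-order theorem of [6].

**Proposition 3.2.** *Let $f$ be continuously differentiable near $\hat x$ and let $\Omega$ be regular at $\hat x$. If $T^H_\Omega(\hat x)$ is nonempty and the refining directions are dense in it, then $v^T\nabla f(\hat x)\ge0$ for all $v\in T^{Co}_\Omega(\hat x)$.*

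*Proof.* For a refining direction $v$, the failed polls and the mean value theorem give $d_k^T\nabla f(\xi_k)\ge0$ with $\xi_k\to\hat x$. Hence $v^T\nabla f(\hat x)\ge0$. Density and (3.1) extend this to the whole cone. ∎

## 4. New Second-Order Results

### 4.1. Generalized Hessians and a Taylor Inequality

Let $f$ be $C^{1,1}$ near $x$. By Rademacher's theorem, $\nabla^2f$ exists almost everywhere near $x$, and it is bounded there. The *generalized Hessian* $\partial^2f(x)$ of [9] is the convex hull of all limits of $\nabla^2f(y_j)$ with $y_j\to x$.

**Lemma 4.1.** *Let $f$ be $C^{1,1}$ near $\hat x$, and let $v$ be a unit vector with $v^TAv<0$ for every $A\in\partial^2f(\hat x)$. Then there are $\varepsilon,\gamma>0$ such that*

$$f(x+tw)\le f(x)+t\,w^T\nabla f(x)-\gamma t^2 \tag{4.1}$$

*for all $x\in B_\varepsilon(\hat x)$, $w\in B_\varepsilon(v)$, and $|t|<\varepsilon$.*

*Proof.* There are $\gamma>0$ and $\varepsilon\in(0,1)$ such that $f$ is $C^{1,1}$ on $B_{3\varepsilon}(\hat x)$ and $w^T\nabla^2f(y)w\le-2\gamma$ for all $w\in B_\varepsilon(v)$ and all $y\in B_{3\varepsilon}(\hat x)$ where the Hessian exists. Otherwise a sequence of Hessians would have a cluster point $A\in\partial^2f(\hat x)$ with $v^TAv\ge0$.

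Fix $w$. By Fubini's theorem, for almost every $x\in B_\varepsilon(\hat x)$ the function $\varphi(t)=f(x+tw)$ satisfies $\varphi''\le-2\gamma$ almost everywhere on $(-\varepsilon,\varepsilon)$. Since $\varphi'$ is Lipschitz, two integrations give (4.1) for those $x$. Continuity gives it for all $x$. ∎

### 4.2. The Second-Order Claims

Call $v\in T^F_\Omega(\hat x)$ *critical* if $v^T\nabla f(\hat x)=0$. The necessary condition considered in [2] is

$$\text{for every critical } v\in T^F_\Omega(\hat x),\ \text{ some } A\in\partial^2f(\hat x)\text{ satisfies } v^TAv\ge0. \tag{N}$$

**Claim 4.2** ([2, Theorem 4.8]; false). *Suppose that $f$ is $C^{1,1}$ near $\hat x$, that $\Omega$ is regular near $\hat x$, and that $T^H_\Omega(\hat x)$ is nonempty and the refining directions are dense in it. Then (N) holds.*

**Claim 4.3** ([2, Theorem 4.9]; false). *Suppose in addition that $\Omega$ is convex near $\hat x$ and that $\partial^2f(\hat x)$ consists of one nonsingular matrix. Then $\hat x$ is a strict local minimizer of (1.1).*

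To see where the first proof fails, write a poll step as $t_kw_k$, with $t_k>0$ and unit vectors $w_k\to v$, and put

$$q_k^\pm=\frac{f(x_k\pm t_kw_k)-f(x_k)}{t_k}.$$

Assuming negative curvature along $v$, the proof in [2] obtains $(q_k^++q_k^-)/t_k\le-\eta$ for a constant $\eta>0$. From $q_k^+\ge0$ it concludes, in its inequality (4.6), that $q_k^-\le-\eta$. Only $q_k^-\le-\eta t_k$ follows. The limit of this inequality is $v^T\nabla f(\hat x)\ge0$, which is no contradiction.

The proof of Claim 4.3 has a further error. A nonsingular quadratic form that is nonnegative on a cone need not be positive on its nonzero vectors, as the form $ab$ on the nonnegative quadrant shows.

### 4.3. Corrected Results for MADS

Let $R$ be the set of feasible trial points $y$ of the run for which $f(y)\ge f(x_k)$ for some $k$. We call these points *rejected*. They include all feasible trial points of failed iterations. The next theorem assumes nothing about $\Omega$.

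**Theorem 4.4.** *Let $f$ be $C^{1,1}$ near the limit $\hat x$ of a refining subsequence, and let $v$ be a unit vector. Then $v^TAv\ge0$ for some $A\in\partial^2f(\hat x)$ in each of the following cases:*

(a) *$v$ is a two-sided refining direction;*

(b) *$v$ is a refining direction, $\nabla f(\hat x)=0$, and $x_k=\hat x$ for all large $k$;*

(c) *$v^T\nabla f(\hat x)=0$ and*

$$\liminf_{t\downarrow0}\frac{\operatorname{dist}(\hat x+tv,R)}{t^2}=0. \tag{4.2}$$

*Proof.* Suppose that the conclusion fails, so that (4.1) holds.

(a) Some failed iteration has two feasible poll points $x_k\pm tw$ with $x_k\in B_\varepsilon(\hat x)$, $w\in B_\varepsilon(v)$, and $0<t<\varepsilon$. For one of the two signs, the linear term in (4.1) is nonpositive. That poll point improves on $x_k$, a contradiction.

(b) Some failed iteration has $x_k=\hat x$ and a feasible poll point $\hat x+tw$ with $w$ and $t$ as above. The linear term vanishes, and the same contradiction results.

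(c) The values $f(x_k)$ decrease to $f(\hat x)$, so $f\ge f(\hat x)$ on $R$. By (4.2), there are arbitrarily small $t>0$ and points $y\in R$ within $o(t^2)$ of $\hat x+tv$. Since $f$ is Lipschitz near $\hat x$, (4.1) gives $f(y)\le f(\hat x)-\gamma t^2+o(t^2)<f(\hat x)$, a contradiction. ∎

**Corollary 4.5.** *Under the hypotheses of Claim 4.2, condition (N) holds if, in addition, one of the following is true:*

(i) *$\hat x$ is interior to $\Omega$ and the polling is symmetric;*

(ii) *$\nabla f(\hat x)=0$ and the iterates are eventually constant;*

(iii) *(4.2) holds for every critical unit vector $v\in T^F_\Omega(\hat x)$.*

*Proof.* By (3.1), every unit feasible direction is a refining direction. In case (i) it is two-sided, because all poll points are feasible for large $k\in K$. Apply parts (a), (b), and (c) of Theorem 4.4, respectively. ∎

Case (iii) needs neither regularity nor dense directions. It holds, for instance, if $T^H_\Omega(\hat x)\neq\emptyset$, the algorithm always retains its best point, and the trial points are dense in a neighborhood of $\hat x$. The covering step of [5] is designed to give such density, and then even yields local minimality.

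The same lemma gives a corrected form of Claim 4.3.

**Theorem 4.6.** *Assume the hypotheses of Claim 4.2, and suppose that $\Omega$ is convex near $\hat x$ and $\partial^2f(\hat x)=\{H\}$. Suppose also that*

$$C=\{v\in T^{Co}_\Omega(\hat x):v^T\nabla f(\hat x)=0\}$$

*is a linear subspace, that the two-sided refining directions are dense in $C$, and that the form $v^THv$ is nondegenerate on $C$. Then $\hat x$ is a strict local minimizer of (1.1). In particular, Claim 4.3 is true when $\hat x$ is interior and the polling is symmetric.*

*Proof.* By Theorem 4.4(a), the form is positive semidefinite on the subspace $C$. Being nondegenerate, it is positive definite there.

Suppose that $y_j=\hat x+t_jw_j\in\Omega$ satisfy $f(y_j)\le f(\hat x)$, where $t_j\downarrow0$ and $\|w_j\|=1$. We may assume that $w_j\to v$. Then $v\in T^{Co}_\Omega(\hat x)$ and $v^T\nabla f(\hat x)\le0$. Proposition 3.2 gives $v\in C$, so $v^THv>0$.

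Local convexity puts $w_j$ in $T^{Co}_\Omega(\hat x)$ for large $j$, whence $w_j^T\nabla f(\hat x)\ge0$. Lemma 4.1 applied to $-f$ now gives $f(y_j)\ge f(\hat x)+\gamma t_j^2$ for large $j$, a contradiction.

At an interior point, Proposition 3.2 gives $\nabla f(\hat x)=0$ and $C=\mathbb R^n$. With symmetric polling every refining direction is two-sided, and the last assertion follows. ∎

## 5. Examples

Both examples use a quadratic objective with nonsingular Hessian, a convex feasible set, an empty SEARCH, and $D=[I,\,-I]$. Poll directions are therefore nonzero integer vectors.

### 5.1. An example where symmetric MADS stalls at a boundary point violating (N)

For a constant $\kappa>0$, let

$$f(a,b,c)=\kappa c-(a^2+b^2+c^2),\qquad \Omega=\{(a,b,c)\in[-1,1]^3:\ |b-\sqrt2\,a|\le c\}.$$

The set $\Omega$ is a polytope, so it is regular everywhere, and

$$T^H_\Omega(0)=\{(a,b,c):|b-\sqrt2\,a|<c\}\neq\emptyset .$$

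We have $\nabla f(0)=\kappa e_3$ and $\nabla^2f=-2I$. The direction $v=(1,\sqrt2,0)$ is feasible and critical at the origin, and $v^T\nabla^2f(0)v=-6$. Thus (N) fails there. Since $f(tv)=-3t^2$, the origin is not a local minimizer either.

The mesh cannot follow the irrational edge in direction $v$. An obstruction of this kind also underlies the rationality assumption on the constraints in [10].

**Proposition 5.1.** *Start from $x_0=0$ with an empty SEARCH, and suppose that the poll directions are nonzero integer vectors satisfying*

$$\|\Delta_k^md\|^2\le\kappa\,\Delta_k^m\qquad(d\in D_k). \tag{5.1}$$

*Then every iteration fails, however these directions are chosen.*

*Proof.* Suppose that $x_k=0$, and let $y=\Delta_k^m(p,q,r)$ be a feasible poll point. Then $r\ge|q-\sqrt2\,p|$. If $r=0$, the irrationality of $\sqrt2$ forces $p=q=0$, which is excluded. Hence $r\ge1$, and

$$f(y)\ge\kappa\Delta_k^m-\|y\|^2\ge0=f(x_k).\qquad∎$$

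It remains to exhibit a run with dense refining directions. Take $\kappa=1$, $\tau=4$, and

$$\Delta_k^m=4^{-k},\qquad \Delta_k^p=2^{-k},\qquad D_k=\{\pm e_1,\pm e_2,\pm e_3,\pm d_k\}.$$

Choose $d_k\in\mathbb Z^3\setminus\{0\}$ with $\|d_k\|\le2^k$ so that every nonzero integer vector occurs infinitely often. To do this, run through a list with infinite repetitions, inserting $e_1$ whenever the next vector is still too long.

These sets satisfy (5.1) and the three rules of Section 2; the last rule holds because they contain every $\pm e_i$. By Proposition 5.1, the whole sequence is refining, with limit $0$. Every integer vector in $T^H_\Omega(0)$ gives a feasible poll point infinitely often, so the refining directions are dense in that cone. **All hypotheses of Claims 4.2 and 4.3 hold, and both conclusions fail.**

The failure also occurs for a standard implementation. In both forms of LTMADS [6], the directions are integer and $\|\Delta_k^md\|_\infty\le n\sqrt{\Delta_k^m}$. With $\kappa=27$, Proposition 5.1 shows that every realization of LTMADS started at the origin with an empty SEARCH remains there.

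The example also shows that "$=0$" in (4.2) cannot be weakened to "$<\infty$". Reserve the even iterations for the enumeration above. For odd $k$, take $d_k=(2^{k-1},q_k,1)$, where $q_k$ is the integer nearest to $2^{k-1}\sqrt2$. Then $\|d_k\|\le2^k$, and $4^{-k}d_k$ is a rejected feasible point. It lies within $8t^2$ of $tv$ for $t=2^{-k-1}$.

### 5.2. An example where nonsymmetric MADS converges to an unconstrained saddle point

Let $f(a,b)=ab$ and $\Omega=\mathbb R^2$. At the origin the gradient vanishes and the Hessian is nonsingular, but $v=(1,-1)$ gives $v^T\nabla^2f(0)v=-2$. We construct a run converging to this saddle point. Its periodic pattern of failures and successes is in the style of the pattern search examples in [4] and [2, Section 5.2].

Put $u=(1,1)$, $x_0=u$, $\Delta_0^m=1$, and $\Delta_k^p=5\sqrt{\Delta_k^m}$. Divide the mesh size by $4$ after a failure, and keep it after a success.

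Choose integer vectors $d_j=(p_j,q_j)$ with

$$p_j+q_j\ge1,\qquad\|d_j\|^2\le2^j,$$

so that each integer vector with positive coordinate sum occurs for infinitely many even $j$ and infinitely many odd $j$. As before, this is possible by padding a list with $e_1$.

At iterations $k=2j$ and $k=2j+1$, write $h=\sqrt{\Delta_k^m}$ and use the four poll steps

$$(-1)^js,\qquad s\in\{\,he_1,\ \ he_2,\ \ -3hu,\ \ h^2d_j\,\}. \tag{5.2}$$

**Proposition 5.2.** *For every $j\ge0$,*

$$x_{2j}=x_{2j+1}=(-\tfrac12)^ju,\qquad\Delta_{2j}^m=4^{-j},\qquad\Delta_{2j+1}^m=4^{-j-1}.$$

*Proof.* We use induction on $j$. Put $r=2^{-j}$, and suppose that $x_k=(-1)^jru$ and $h\le r$. The step $(-1)^js$ changes $f$ by $r(s_1+s_2)+s_1s_2$. This is positive for $s=he_1$ and $s=he_2$. For $s=h^2d_j$ it equals

$$h^2\big(r(p_j+q_j)+h^2p_jq_j\big)\ge h^2\big(r-r^22^j\big)=0.$$

So only the remaining poll point, $(-1)^j(r-3h)u$, can improve on $x_k$.

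At $k=2j$ we have $h=r$, and this point is $-2x_k$. Its value is larger, so the iteration fails. At $k=2j+1$ we then have $h=r/2$, and the point is $-x_k/2$. Its value is smaller, so it is accepted and the mesh size is kept. ∎

The run obeys the rules of Section 2. Since $1/h$ is an integer, the steps (5.2) are integer vectors times $\Delta_k^m=h^2$. Their lengths are at most $5h=\Delta_k^p$. After normalization, the first three form a fixed positive basis up to a common sign.

The even iterates form a refining subsequence with limit $0$. Its refining directions include $\pm d/\|d\|$ for every integer vector $d$ with positive coordinate sum, so they are dense in the unit circle. **Again all hypotheses of Claims 4.2 and 4.3 hold, and both conclusions fail.**

## 6. Concluding Remarks

Dense refining directions do not by themselves imply second-order stationarity for MADS. The asserted condition (N) does hold under each addition in Corollary 4.5, and the proof is one application of (4.1) in each case.

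The examples show why these additions are present. The first has symmetric polling and constant iterates, so one cannot drop interiority from case (i) or the zero gradient from case (ii). The second has an interior limit with zero gradient, so one cannot drop symmetry from case (i) or eventual constancy from case (ii). The first also shows that the order $o(t^2)$ in case (iii) cannot be relaxed to $O(t^2)$.

Finally, Proposition 5.1 applies to every choice of integer poll directions satisfying (5.1). With the usual relation between poll and mesh sizes, a better choice of directions alone therefore cannot restore the claim for general constraints.
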